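# THE LARGE DEVIATIONS PRICE OF UNKNOWN VARIANCES FOR ANYTIME RANKING AND SELECTION WITH NORMAL OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much simulation budget is lost to variance estimation in Ranking and Selection among $K$ normal designs. Take any anytime algorithm written for designs of unit variance. Let $R$ be the large deviations rate of its probability of false selection (PFS) when the true variances are known and each observation of design $i$ is charged $\sigma_i^2$ runs. For any target $0<\gamma<1/(K-1)$, we convert it into a fixed budget algorithm that does not know the variances and has rate at least $\min\{\gamma,(1-(K-1)\gamma)R\}$ on every instance. On the exponential scale, a target PFS of $\varepsilon$ therefore costs at most $(K-1)\log(1/\varepsilon)$ additional runs. For every $K\ge2$, no conversion that covers all such algorithms and targets can replace $K-1$ by a smaller constant. We also give a sharp per-design cost for algorithms that have their own horizon, when the budget is allowed to be random.

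## 1 INTRODUCTION

Ranking and Selection (R&S) uses simulation to find the best of finitely many designs. Its theory is simplest when outputs are normal with a common known variance. Known unequal variances can be reduced to this case by sampling each design in proportion to its variance (Bechhofer 1954; Frazier 2014). In practice the variances must be estimated from the same budget. The Optimal Computing Budget Allocation (OCBA) algorithm of Chen et al. (2000), for example, plugs in the sample variances.

Wu and Zhou (2018a, 2018b) showed that this step is not harmless. With a constant initial sample size, one underestimated variance can stop a design from being simulated, and the probability of false selection (PFS) of OCBA decays at best polynomially. They restored exponential decay by making the initial sample proportional to the budget, but their general bound credits only the initial stage. Li and Wan (2026) proved that the obstacle is general. With unknown normal variances, every consistent procedure that tracks the optimal ratios of Glynn and Juneja (2004) has large deviations (LD) rate zero. They also obtained positive rates by reserving part of the budget for uniform exploration.

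These results leave open how much must be given up to protect against variance error. Kato (2023) treats two designs with a vanishing gap, and Lalitha et al. (2023) bound the PFS of a particular elimination algorithm. Jourdan et al. (2023) obtain asymptotically optimal algorithms under fixed confidence. That approach does not carry over to a fixed budget, where in general no algorithm attains the optimal static rate on all instances (Degenne 2023; Goldberger 2026). We instead compare each algorithm with its own performance under known variances. All results assume independent normal outputs. Our contributions are the following.

1. We convert any anytime unit-variance algorithm with known-variance rate $R$ into a fixed budget algorithm for unknown variances with rate at least $\min\{\gamma,(1-(K-1)\gamma)R\}$. Here $\gamma<1/(K-1)$ is chosen by the user. No continuity of the sampling rule and no bounds on the parameters are needed (Theorem 1).
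2. We prove that the best factor in such a statement is $1-(K-1)\gamma+O(\gamma^2)$ (Theorem 4). Slippage configurations already force the constant to be at least $K-O(\sqrt K)$ (Proposition 5).
3. For unit-variance algorithms with their own horizon and a random budget, we show that at PFS level $e^{-L}$, $n$ runs with known variance can be replaced by $2L/\log(1+2L/n)<n+L$ runs, to first order (Theorem 3). This function cannot be improved (Proposition 6).

The benchmark in these results uses the true variances only as prices of observations. Algorithms that are also tuned to the variances, as OCBA is in its allocation to the best design, need an extra hypothesis and get a larger constant (Corollary 2). Our bounds are sharp on the exponential scale, and we make no claim about small budgets.

## 2 PROBLEM SETUP

There are $K\ge2$ designs, and an instance is $\nu=(\mu_i,\sigma_i^2)_{i\le K}$.

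**Assumption 1**

1. The outputs of design $i$ are $\mathcal N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$, and all outputs are independent.
2. The largest mean belongs to a single design $b$.

A fixed budget algorithm is given $T$, adaptively makes $N_i$ runs of design $i$ with $\sum_iN_i\le T$, and returns $\hat b$. We write $\mathrm{PFS}(T)=\mathbb P(\hat b\ne b)$ and call $\liminf_{T\to\infty}-T^{-1}\log\mathrm{PFS}(T)$ its *rate*.

A *base algorithm* $\mathcal A$ is any measurable, possibly randomized rule written for observations with laws $\mathcal N(\mu_i,1)$. It requests observations one at a time and never stops. After $t\ge0$ observations it holds a selection $\hat b_t$. Examples include round-robin sampling, top-two sampling, and OCBA with its variance inputs held fixed.

If the variances are known, $\mathcal A$ can be run on $\nu$. The sum of $n$ outputs of design $i$, divided by $\sigma_i^2$, is distributed as a unit-variance Brownian motion with drift $\mu_i$ at time $n/\sigma_i^2$. After interpolation by Brownian bridges, $t$ unit-variance observations take $\lceil\sigma_i^2t\rceil$ runs. We ignore the rounding and charge $\sigma_i^2$ per observation.

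Let $c_t$ be the total charge for the first $t$ observations. With budget $u\in[c_t,c_{t+1})$, this implementation returns $\hat b_t$. Its rate as $u\to\infty$ is the *known-variance rate* $R_{\mathcal A}(\nu)$.

For finite-sample statements, let $c^*=\sup\{c_{t+1}:\hat b_t\ne b\}$, with $\sup\emptyset=0$. This is the budget beyond which the selection stays correct. We use the condition

$$\mathbb P(c^*>u)\le Ce^{-Ru},\qquad\forall u\ge0,\tag{1}$$

where $C\ge1$ and $R\ge0$. Every $R\in[0,R_{\mathcal A}(\nu))$ satisfies (1) for some $C$. Indeed, if $c^*>u$, then the selection is wrong at one of the budgets $u+j\min_i\sigma_i^2$, $j=0,1,\dots$, and a union bound applies.

## 3 RUNNING A BASE ALGORITHM WITHOUT THE VARIANCES

This section constructs the converted algorithm $\mathcal A^+$ and explains its two components. Given $\gamma>0$ and $T$, set

$$L=\gamma T,\qquad g=\lceil\sqrt T\rceil,\qquad B=\lfloor T/(g+1)\rfloor,\qquad I(z)=z-1-\log z.$$

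Runs are made in batches of size $g+1$. Batch $l$ of design $i$ has sample mean $\bar X_{il}$ and unbiased sample variance $S_{il}^2$.

### 3.1 The Nominal Variance

Let $A_{ik}$ and $G_{ik}$ be the arithmetic and geometric means of $S^2_{i1},\dots,S^2_{ik}$. We measure the evidence against a candidate variance $s>0$ by

$$V_{ik}(s)=\frac g2\sum_{l\le k}I\!\left(\frac{S_{il}^2}{s}\right)=\frac{kg}2\log\frac{A_{ik}}{G_{ik}}+\frac{kg}2I\!\left(\frac{A_{ik}}s\right).\tag{2}$$

The *nominal variance* is

$$v_{ik}=\sup_{s>0}\,s\left(1-\frac{V_{ik}(s)}L\right)=\frac{kg}{2L}\left(G_{ik}e^{2L/(kg)}-A_{ik}\right).\tag{3}$$

The closed form holds because the function of $s$ is concave and is stationary at $s=G_{ik}e^{2L/(kg)}$.

To motivate (3), suppose the true variance is $s$. The observed sample variances then already have probability about $e^{-V_{ik}(s)}$. The sample means only have to supply the remaining exponent $L-V_{ik}(s)$, so $s$ can be discounted accordingly. After $n\gg L$ runs with similar batch variances, (3) inflates the estimate by about $1+L/n$. An upper confidence bound at level $e^{-L}$ would inflate it by about $1+2\sqrt{L/n}$.

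For $k=1$, (3) is the classical first-stage constant of Paulson (1964) and Kim and Nelson (2001), in the tradition of Stein (1945). Kim and Nelson (2006) update that constant sequentially. Our update differs by the term $\log(A_{ik}/G_{ik})$, which is the homogeneity statistic of Bartlett (1937). This term makes $v_{ik}$ nonincreasing in $k$, a property the analysis depends on.

### 3.2 The Algorithm $\mathcal A^+$

As long as $v_{ik}>0$, define a clock and a running mean by

$$\tau_{i0}=0,\qquad\tau_{ik}=\frac{T\,kg}{v_{ik}},\qquad m_{ik}=\frac1k\sum_{l\le k}\bar X_{il}.$$

Let $F_i$ be the piecewise linear function with $F_i(0)=0$ and $F_i(\tau_{ik})=\tau_{ik}m_{ik}$. Algorithm 1 feeds $\mathcal A$ the increments of $F_i$ plus artificial noise. If $B<K$, it simply returns design 1.

**Algorithm 1** $\mathcal A^+$

1. **Input:** $\mathcal A,\gamma,T$.
2. **Initialization:** Simulate one batch of each design. Set $k_i\leftarrow1$ and $t_i\leftarrow0$.
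3. Let $i$ be the design that $\mathcal A$ requests.
4. **While** $\tau_{i,k_i}<t_i+1$:
   - (a) If $\sum_jk_j=B$, go to step 6.
   - (b) Simulate another batch of design $i$ and set $k_i\leftarrow k_i+1$. If $v_{i,k_i}\le0$, go to step 6.
5. Give $\mathcal A$ the observation $F_i(t_i+1)-F_i(t_i)+Z$, with a fresh $Z\sim\mathcal N(0,1)$. Set $t_i\leftarrow t_i+1$ and go to step 3.
6. **Output:** the current selection of $\mathcal A$.

Since $F_i(\tau_{ik})/\tau_{ik}$ is the ordinary sample mean, early runs regain their full weight when the nominal variance falls. The factor $T$ in the clock makes the artificial noise negligible. It increases the number of steps taken by $\mathcal A$, but these steps use no additional simulation.

## 4 CONVERGENCE ANALYSIS

### 4.1 Convergence Rate Under a Fixed Budget

**Theorem 1** Let Assumption 1 hold and let $0<\gamma<1/(K-1)$. There is a constant $C_1$, depending only on $K$ and $\gamma$, with the following property. If $\mathcal A$ satisfies (1) at $\nu$, then $\mathcal A^+$ satisfies

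$$\mathrm{PFS}(T)\le C\exp\Big\{-T\min\{\gamma,(1-(K-1)\gamma)R\}+C_1\sqrt T\log T\Big\},\qquad\forall T\ge2.\tag{4}$$

In particular, at every instance $\nu$, the rate of $\mathcal A^+$ is at least

$$\min\{\gamma,\ (1-(K-1)\gamma)R_{\mathcal A}(\nu)\}.$$

With known variances, $L/R$ runs give a PFS of about $e^{-L}$. By (4), the algorithm $\mathcal A^+$ reaches the same exponent whenever

$$T\ge L/R+(K-1)L.$$

For example, round-robin sampling with selection of the largest mean has $R_{\mathcal A}=\delta^2/(4\sum_i\sigma_i^2)$, where $\delta$ is the gap between the top two means. A budget of $(4\sum_i\sigma_i^2/\delta^2+K-1)L$ then suffices to first order.

The proof shows that a false selection requires the batch statistics to deviate substantially from the truth. Pathwise accounting over batches also appears in Komiyama et al. (2022). We measure the deviations by $V_{ik}(\sigma_i^2)$ and

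$$M_{ik}=\frac g{2\sigma_i^2}\sum_{l\le k}(\bar X_{il}-\mu_i)^2.$$

We need five lemmas. The design index is dropped when only one design is involved.

**Lemma 1** Write $n=kg$ and $z=A_k/\sigma^2$.

(a) The sequence $v_k$ is nonincreasing, $v_1>0$, and $v_k\ge\sigma^2(1-V_k(\sigma^2)/L)$.

(b) We have $V_k(\sigma^2)\ge nI(z)/2$. If $v_k>0$, then

$$\frac{\sigma^2n}{v_k}\ge\frac{2L}{z(e^{2L/n}-1)}\ge\frac{n-L}z.$$

(c) If $n\ge L/2$ and $V_k(\sigma^2)<L$, then $v_k\le100\sigma^2$.

*Proof.* For (a), note that $V_k(s)$ is nondecreasing in $k$. Then take $s=S_1^2$ and $s=\sigma^2$ in (3).

Part (b) follows from (2), (3) and $G_k\le A_k$, together with $2\ell/(e^{2\ell}-1)=\ell\coth\ell-\ell\ge1-\ell$ for $\ell=L/n$.

For (c), part (b) gives $I(z)<4$, so $z<7$. Hence $v_k/\sigma^2\le7(e^4-1)/4<100$. □

**Lemma 2** Let $L\ge1$, fix $k$, and put $J=\sum_i\{M_{ik}+V_{ik}(\sigma_i^2)\}$. Then $\mathbb EJ\le4Kk$, and

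$$\mathbb P(J\ge y)\le(2L)^{2Kk}e^{1-y},\qquad\forall y\le L.$$

*Proof.* Normal sample means and sample variances are independent, so $J$ is a sum of $2Kk$ independent nonnegative terms. By the Chernoff bounds for the normal and chi-squared laws, each term $U$ satisfies $\mathbb P(U\ge y)\le2e^{-y}$. Integrating this tail gives $\mathbb EU\le2$ and

$$\mathbb Ee^{(1-1/L)U}\le2L.\tag{5}$$

Markov's inequality completes the proof. □

The next lemma bounds how far the input of $\mathcal A$ strays from the true mean. Define its *energy* by

$$E_i(t)=\frac12\int_0^t(F_i'(\tau)-\mu_i)^2\,d\tau.$$

**Lemma 3** If $v_k>0$ and $\tau_{k-1}\le t\le\tau_k$, then

$$(k-1)g\,E(t)\le\sigma^2t\,M_k,\qquad v_kE(t)\le T\sigma^2M_k.\tag{6}$$

*Proof.* By translation, assume $\mu=0$. If $k=1$, then $2E(t)=t\bar X_1^2\le\tau_1\bar X_1^2$, which gives (6). Let $k\ge2$. Differentiating $F^2/\tau$ shows that

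$$2E(t)=\frac{F(t)^2}t+\int_0^t\Big(F'(\tau)-\frac{F(\tau)}\tau\Big)^2d\tau.$$

The integrand vanishes on the first segment. On segment $l\ge2$, the ratio $F(\tau)/\tau$ is affine in $1/\tau$, and the integral over that segment equals

$$e_l=\frac{(m_l-m_{l-1})^2}{1/\tau_{l-1}-1/\tau_l}.$$

Choose $f\in[0,1]$ with $1/t=(1-f)/\tau_{k-1}+f/\tau_k$. Then $F(t)/t=(1-f)m_{k-1}+fm_k$, and the integral over $[\tau_{k-1},t]$ is $fe_k$. By convexity,

$$2E(t)\le(1-f)\Big[tm_{k-1}^2+\sum_{l=2}^{k-1}e_l\Big]+f\Big[tm_k^2+\sum_{l=2}^ke_l\Big].\tag{7}$$

By Lemma 1(a), $\tau_l/l$ is nondecreasing. Therefore $1/\tau_{l-1}-1/\tau_l\ge1/(l\tau_{l-1})$, and

$$e_l\le\frac{\tau_{k-1}}{k-1}\,l(l-1)(m_l-m_{l-1})^2,\qquad2\le l\le k.$$

Helmert's identity states that

$$\sum_{l\le j}\bar X_l^2=jm_j^2+\sum_{l=2}^jl(l-1)(m_l-m_{l-1})^2.$$

Applying it with $j=k-1$ and $j=k$, we see that each bracket in (7) is at most $\frac t{k-1}\sum_{l\le k}\bar X_l^2$. This proves the first inequality.

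At $t=\tau_k$ we have $f=1$, and the second bracket is at most $\frac{\tau_k}k\sum_{l\le k}\bar X_l^2$. Since $E$ is nondecreasing, the second inequality follows. □

Variance error can hurt in two ways. An underestimate gives a design's data too much weight, and an overestimate takes budget from the other designs. The next lemma controls both effects together and produces the constant $K-1$.

**Lemma 4** Let $k_1,\dots,k_K\ge1$ and suppose $V:=\sum_jV_{j,k_j}(\sigma_j^2)<L$. Put

$$n_j=(k_j-1)g,\qquad x_j=\frac{v_{j,k_j}}{\sigma_j^2},\qquad y_j=\frac{\sigma_j^2\tau_{j,k_j-1}}T.$$

Then, for every $i$,

$$n_i+x_i\sum_{j\ne i}y_j\ \ge\ \Big(\sum_jn_j-(K-1)L\Big)\Big(1-\frac VL\Big)-g.$$

*Proof.* Let $n=n_i+g$ and $D=\sum_{j\ne i}(n_j-L)_+$. It suffices to show that

$$n+x_i\sum_{j\ne i}y_j\ge(n+D)(1-V/L).\tag{8}$$

Since $x_i>0$, this is clear when $D=0$.

Suppose $D>0$. Let $\bar z$ be the average of $A_{j,k_j-1}/\sigma_j^2$ over those $j\ne i$ with $n_j>L$, using weights $(n_j-L)/D$. Lemma 1(b) and the convexity of $1/z$ and $I(z)$ give

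$$\sum_{j\ne i}y_j\ge\frac D{\bar z},\qquad V\ge\rho+\frac n2I(z)+\frac D2I(\bar z),\tag{9}$$

where $z=A_{i,k_i}/\sigma_i^2$ and $\rho=\frac n2\log(A_{i,k_i}/G_{i,k_i})\ge0$.

If $z\ge\bar z$, take $s=A_{i,k_i}$ in (3). This gives $x_i\ge z(1-\rho/L)\ge\bar z(1-V/L)$, and (8) follows.

If $z<\bar z$, put $w=n/(n+D)$ and $\theta=\log(z/\bar z)<0$. Dropping the nonnegative term $I(wz+(1-w)\bar z)$ gives

$$wI(z)+(1-w)I(\bar z)\ge\varphi(\theta):=\log(we^\theta+1-w)-w\theta.$$

We have $\varphi(0)=\varphi'(0)=0$. On the negative half-line,

$$\varphi''(\theta)=\frac{w(1-w)e^\theta}{(we^\theta+1-w)^2}\ge w(1-w)e^\theta.$$

Hence $\varphi(\theta)\ge w(1-w)I(z/\bar z)$. By (9) and (2),

$$V\ge(1-w)\Big[\rho+\frac n2I(z/\bar z)\Big]=(1-w)V_{i,k_i}(\bar z\sigma_i^2).$$

Now take $s=\bar z\sigma_i^2$ in (3) to obtain

$$\frac{Dx_i}{\bar z}\ge D-\frac{DV}{(1-w)L}=D-\frac{(n+D)V}L.$$

Together with (9), this proves (8). □

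The last lemma lets us treat $\mathcal A$ as a black box. Fix the entire output stream of every design. The number $\zeta=\sum_it_i$ of observations served is then a bounded stopping time for the filtration generated by the random seed of $\mathcal A$ and its observations. Let $\mathbb E_0$ denote expectation when those observations instead have the ideal laws $\mathcal N(\mu_i,1)$.

**Lemma 5** Let $W\ge0$ be determined by time $\zeta$, with $\mathbb E_0W\le1$, and let $0<\eta\le1$. Conditionally on the output streams, with probability at least $1-2e^{-L}$,

$$\log W\le(1+\eta)\sum_iE_i(t_i)+2L/\eta.$$

*Proof.* Write the $r$th observation as the true mean of its design plus $d_r+Z_r$, where $d_r$ is predictable. Put $Y=\sum_{r\le\zeta}d_rZ_r$ and $Q=\frac12\sum_{r\le\zeta}d_r^2$. Jensen's inequality gives $Q\le\sum_iE_i(t_i)$.

The likelihood ratio of the ideal law to the actual law is $e^{-Y-Q}$, so $\mathbb E[We^{-Y-Q}]\le1$. Optional stopping gives $\mathbb Ee^{\eta Y-\eta^2Q}=1$. By Markov's inequality, each of the bounds

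$$\log W\le Y+Q+L,\qquad Y\le\eta Q+L/\eta$$

fails with probability at most $e^{-L}$. Combining them proves the claim. □

*Proof of Theorem 1.* Implicit constants in this proof depend only on $K$ and $\gamma$. Define

$$T_0=(B-K)g-(K-1)L=(1-(K-1)\gamma)T-O(\sqrt T).$$

By enlarging $C_1$, we may assume $T$ is large enough that $T\ge100K$, $L\ge1$ and $T_0\ge(1-(K-1)\gamma)T/2$. Put $\eta=T^{-1/2}$ and $\bar R=\min\{R,L/T_0\}$. Condition (1) also holds with $\bar R$.

Let $k_i,t_i$ be the final counters, and set $M=\sum_iM_{i,k_i}$ and $V=\sum_iV_{i,k_i}(\sigma_i^2)$. We bound $M+V$ from below on a false selection. Suppose first that $V<L$. All nominal variances are then positive, so the algorithm stops in step 4(a) with $\sum_ik_i=B$.

*Step 1: Energy is controlled by $M$.* Put

$$t_i'=\max\{t_i,\tau_{i,k_i-1}\},\qquad c=\sum_i\sigma_i^2t_i',\qquad E=\sum_iE_i(t_i').$$

Each $t_i'$ lies in $[\tau_{i,k_i-1},\tau_{i,k_i}]$. After initialization, a batch is drawn only when a request needs it. Thus $t_i'=t_i$ except possibly for the design of the last, unserved request, for which $t_i'<t_i+1$. It follows that $c\le c_{\zeta+1}$.

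In the notation of Lemma 4, we have $\sigma_j^2t_j'\ge Ty_j$. Using both parts of (6),

$$cM_{i,k_i}\ge\sigma_i^2t_i'M_{i,k_i}+TM_{i,k_i}\sum_{j\ne i}y_j\ge\Big(n_i+x_i\sum_{j\ne i}y_j\Big)E_i(t_i').$$

Apply Lemma 4 and sum over $i$ to get

$$cM\ge D_0E,\qquad D_0:=T_0(1-V/L)-g.\tag{10}$$

Since $\sum_jn_j=T_0+(K-1)L$, the largest $n_j$ exceeds both $L/2$ and $T_0/K$. Lemma 1(c) applied to that design gives

$$c\ge TT_0/(100K).\tag{11}$$

*Step 2: A false selection needs energy.* Integrating (1) gives $\mathbb E_0e^{(1-\eta)\bar Rc^*}\le C/\eta$. Lemma 5 therefore applies to

$$W=\frac\eta C\,\mathbf 1\{\hat b_\zeta\ne b\}\,e^{(1-\eta)\bar Rc_{\zeta+1}}.$$

Outside an event of probability at most $2e^{-L}$, a false selection implies

$$E\ge(1-2\eta)\bar Rc-\Gamma,\qquad\Gamma:=2L/\eta+\log(C/\eta).\tag{12}$$

*Step 3: Combining the bounds.* From (10)–(12),

$$M\ge(1-2\eta)\bar RD_0-100K\Gamma/T.$$

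When $D_0\le0$, this holds simply because $M\ge0$. Since $\bar RT_0\le L$, we obtain

$$M+V\ge y:=\bar RT_0-2\eta L-\frac{Lg}{T_0}-\frac{100K\Gamma}T.$$

Because $y\le L$, the same inequality holds in the remaining case $V\ge L$. Moreover,

$$y\ge T\min\{\gamma,(1-(K-1)\gamma)R\}-O(\sqrt T)-\log C.$$

Finally, $M+V$ is at most the variable $J$ of Lemma 2 with $k=B\le\sqrt T$. Hence

$$\mathrm{PFS}(T)\le2e^{-L}+(2L)^{2KB}e^{1-y},$$

which gives (4). Letting $R\uparrow R_{\mathcal A}(\nu)$ proves the statement about the rate. □

### 4.2 Base Algorithms Tuned to the Variances

A base algorithm may itself depend on a guess $s\in(0,\infty)^K$ of the variances. If a wrong guess reduces the rate only to second order, as at a smooth optimum, the additional budget is still of order $KL$.

**Corollary 2** Let Assumption 1 hold, and let $\{\mathcal A_s\}$ be a measurable family of base algorithms. Fix $\kappa>0$, put $a=K-1+2\kappa K$, and let $0<\gamma<1/a$. There is a fixed budget algorithm, not knowing the variances, with the following property. Suppose that at $\nu$ there are $C$ and $R$ such that every $\mathcal A_s$ satisfies (1) with constant $C$ and exponent

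$$R_s=R\Big[1-\kappa\sum_iI(s_i/\sigma_i^2)\Big]_+.$$

Then its rate at $\nu$ is at least $r:=\min\{\gamma,(1-a\gamma)R\}$.

*Proof.* Let $n_0=\lceil2\kappa L\rceil$, and let $s$ be the vector of sample variances from $n_0+1$ pilot runs per design. Run $\mathcal A_s^+$ on new outputs, with budget $\lfloor(1-2\kappa K\gamma)T\rfloor-2K$ and target $\gamma/(1-2\kappa K\gamma)$.

Put $V_0=\frac{n_0}2\sum_iI(s_i/\sigma_i^2)$. By (4), the PFS given the pilot is at most

$$C\exp\{-rT(1-V_0/L)_++o(T)\}\le C\exp\{-rT+\min(V_0,L)+o(T)\},$$

uniformly in $s$. The argument for (5) gives $\mathbb Ee^{\min(V_0,L)}\le e(2L)^K$, and the claim follows. □

### 4.3 Base Algorithms With a Horizon

Many algorithms need their horizon in advance. Let $\mathcal A_h$ be a unit-variance algorithm that stops and selects after at most $h$ observations, and let $R(\mu)$ be the rate of this family as $h\to\infty$. With known variances, giving a share $p$ of the horizon $T$ to design $i$ costs $\sigma_i^2pT$ runs.

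We run Algorithm 1 on $\mathcal A_h$ with $h=T^2$, omit step 4(a), and go to step 6 when $\mathcal A_h$ stops. The number of runs is now random, and $T$ is only a scale parameter. Let $p_i=t_i/h$ be the realized shares, and define

$$\psi_L(n)=\frac{2L}{\log(1+2L/n)},\qquad\psi_L(0)=0.$$

This is the inverse of $n\mapsto2L/(e^{2L/n}-1)$, and it satisfies $\psi_L(n)<n+L$.

**Theorem 3** Let Assumption 1 hold and let $\gamma>0$. For every variance vector, the algorithm above has rate at least $\min\{\gamma,R(\mu)\}$. With probability tending to one,

$$N_i\le\psi_L(\sigma_i^2p_iT)+o(T),\qquad i=1,\dots,K,$$

where the $o(T)$ term is deterministic.

*Proof.* Let $J$ be as in Lemma 2, with

$$k=\big\lceil\max\{L/2,\ 100T\max_i\sigma_i^2\}/g\big\rceil=O(\sqrt T).$$

If $J<L$, Lemma 1 gives $0<v_{ik}\le100\sigma_i^2$, so $\tau_{ik}\ge h$. No design then receives more than $k$ batches, and $\mathcal A_h$ runs to completion. With $M$ and $V$ as before, (6) and Lemma 1(a) give

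$$\sum_iE_i(t_i)\le\frac{TM}{1-V/L}.$$

Fix $0<R<R(\mu)$. For large $T$, apply Lemma 5 with $\eta=T^{-1/2}$ and with $W$ equal to $e^{Rh}$ times the indicator that $\mathcal A_h$ has stopped and erred. Outside an event of probability at most $2e^{-L}$, a false selection implies either $J\ge L$ or

$$J\ge M+V\ge RT(1-V/L)+V-O(\sqrt T)\ge\min\{L,RT\}-O(\sqrt T).$$

Lemma 2 now gives the rate.

For the second claim, note that $\mathbb EJ=O(\sqrt T)$, so $J\le T^{2/3}$ with probability tending to one. Work on this event. Put $n=(k_i-1)g$, so that $N_i=(n+g)(1+1/g)$. If $n\le T^{5/6}$, there is nothing to prove.

Otherwise, Lemma 1(b) gives $z:=A_{i,k_i-1}/\sigma_i^2=1+o(1)$. Since $\tau_{i,k_i-1}<t_i$, it also gives $2L/(e^{2L/n}-1)<z\sigma_i^2p_iT$. The function $\psi_L(u)$ increases and $\psi_L(u)/u$ decreases, so

$$n<\psi_L(z\sigma_i^2p_iT)\le\max\{1,z\}\,\psi_L(\sigma_i^2p_iT).\qquad\square$$

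For comparison, suppose the nominal variance is fixed after a first stage with $N_0$ degrees of freedom. A design that needs almost no runs then wastes about $N_0$, while one that needs $T$ runs pays an inflation of at least about $TL/N_0$. The larger of the two is at least $\sqrt{TL}$. Theorem 3 reduces this overhead to $L$.

## 5 LOWER BOUNDS

We now show that the constants above cannot be reduced by any method. Call $\beta$ *attainable at $\gamma$* if, for every base algorithm $\mathcal A$, some fixed budget algorithm that does not know the variances has rate at least $\min\{\gamma,\beta R_{\mathcal A}(\nu)\}$ at every instance. Let $\beta^*(\gamma)$ be the supremum of the attainable values.

**Theorem 4** Let Assumption 1 hold and fix $K\ge2$. As $\gamma\downarrow0$,

$$1-(K-1)\gamma\ \le\ \beta^*(\gamma)\ \le\ 1-(K-1)\gamma+O(\gamma^2).$$

We use a standard change of measure (Lai and Robbins 1985; Degenne 2023).

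**Lemma 6** Let $\nu,\nu'$ be normal configurations, and put $d_i=\mathrm{KL}(\nu_i\|\nu_i')$. Let $\mathcal E_T$ be an event, determined by the run of an algorithm, on which $\sum_id_iN_i\le aT$. If $\limsup_T\mathbb P_\nu(\mathcal E_T)>0$, then

$$\liminf_{T\to\infty}-T^{-1}\log\mathbb P_{\nu'}(\mathcal E_T)\le a.$$

*Proof.* On $\mathcal E_T$, each design with $d_i>0$ has $N_i\le aT/d_i$. Fix $\epsilon>0$. By the strong law, the part of $\mathcal E_T$ on which the log likelihood ratio of $\nu$ to $\nu'$ exceeds $(a+\epsilon)T$ has $\mathbb P_\nu$-probability $o(1)$. Hence $\mathbb P_{\nu'}(\mathcal E_T)\ge e^{-(a+\epsilon)T}(\mathbb P_\nu(\mathcal E_T)-o(1))$. Let $\epsilon\downarrow0$. □

*Proof of Theorem 4.* The lower bound is Theorem 1. For the upper bound, let $\gamma\le1/2$. Attainability is preserved when $\beta$ decreases, so it suffices to consider an attainable $\beta\in(0,1]$.

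Fix $\xi>0$. Let $\nu^0$ have means $(0,\xi,-1,\dots,-1)$ and unit variances. Let $\mathcal A$ sample in round-robin order. It selects design 2 if every sample mean is within $\xi$ of its value under $\nu^0$, and it selects design 1 otherwise. Then $R_{\mathcal A}(\nu^0)>0$.

Put

$$z=e^{-2(K-1)\gamma},\qquad z'=e^{2\gamma},\qquad\Sigma=\frac1z+\frac{K-1}{z'},\qquad\delta=\xi+\sqrt{2\gamma\Sigma/\beta}.$$

Define $\nu^j$ by giving design $j$ variance $1/z$, giving all other designs variance $1/z'$, and changing the means of $\nu^0$ as follows:

- For $j=1$, raise $\mu_1$ by $\delta$.
- For $j=2$, lower $\mu_2$ by $\delta$.
- For $j\ge3$, lower $\mu_j$ by $\delta$ and raise $\mu_1$ by $2\xi$.

Design 1 is best under each $\nu^j$. An error by $\mathcal A$ requires the $j$th sample mean to deviate by at least $\delta-\xi$. Thus $R_{\mathcal A}(\nu^j)\ge(\delta-\xi)^2/(2\Sigma)=\gamma/\beta$.

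The counterpart of $\mathcal A$ must therefore have positive rate at $\nu^0$ and rate at least $\gamma$ at every $\nu^j$. Under $\nu^0$ it selects design 2 with probability tending to one. So, for some $j$, the event $\{\hat b=2,\ N_j\le T/K\}$ has probability bounded away from zero along a subsequence.

The divergence from $\nu^0$ to $\nu^j$ is $\frac12(I(z)+z\delta^2)$ for design $j$, and at most $\frac12I(z')+2z'\xi^2$ for each other design. Also, $z\delta^2\ge2\gamma\ge I(z')$. Lemma 6 gives

$$\gamma\le\frac{z\delta^2+I(z)+(K-1)I(z')}{2K}+2z'\xi^2.$$

This holds for every $\xi>0$. Letting $\xi\downarrow0$ and expanding in $\gamma$,

$$\begin{aligned}\gamma&\le\frac\gamma\beta\cdot\frac{1+(K-1)e^{-2K\gamma}}K+\frac{I(z)+(K-1)I(z')}{2K}\\&=\frac\gamma\beta\big[1-2(K-1)\gamma+O(\gamma^2)\big]+(K-1)\gamma^2+O(\gamma^3).\end{aligned}$$

Solving for $\beta$ gives $\beta\le1-(K-1)\gamma+O(\gamma^2)$. □

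The base algorithm in this proof was built for the lower bound. The next result shows nearly the same price for a classical search rule (see, e.g., Cohen and Zhao 2015) on slippage configurations. The reciprocal of a rate is the budget needed per unit of $\log(1/\mathrm{PFS})$.

**Proposition 5** Let $\delta^2=K^{-1/2}$. Let $\nu^j$ have design $j$ distributed as $\mathcal N(\delta,1+\delta^2)$ and all other designs as $\mathcal N(0,1)$. Put

$$R_0=\frac{\delta^2(K-1)}{2(K+\delta^2)^2},\qquad R_1=\frac{\log(1+\delta^2)}{2(K-1)}.$$

One base algorithm has known-variance rate at least $R_0$ at every $\nu^j$. Every fixed budget algorithm that does not know the variances has rate at most $R_1$ at some $\nu^j$. As $K\to\infty$,

$$1/R_1-1/R_0=K-O(\sqrt K).$$

*Proof.* Let the score $H_i$ be the sum of $\delta Y-\delta^2/2$ over the observations $Y$ of design $i$. The base algorithm always samples, and selects, a design with the largest score.

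Under $\nu^j$, put $q_i=\sigma_i^2/(K+\delta^2)$, so that $\sum_iq_i=1$. An observation of design $i$ multiplies $\exp\{\sum_lq_lH_l-H_j\}$ by a factor with mean

$$e^{-q_i(1-q_i)\delta^2/2}\le e^{-R_0\sigma_i^2}.$$

Hence $\exp\{\sum_lq_lH_l-H_j+R_0c_t\}$ is a supermartingale.

The second largest score never increases, since only a largest score is ever changed. Suppose $j$ is not selected at budget $u$. Then each design had score at least the final $H_j$ just before its last observation, or initially if it was never observed. Except with superexponentially small probability, all of the at most $u$ increments have absolute value at most $u^{2/3}$. In that case, $\sum_lq_lH_l-H_j\ge-u^{2/3}$.

At budget $u$ we have $c_t\ge u-2$. Optional stopping therefore bounds the probability of such an error by $\exp\{-R_0(u-2)+u^{2/3}\}$. This proves the first claim.

For the second claim, run the algorithm with all designs distributed as $\mathcal N(0,1)$. Some unselected design receives at most $T/(K-1)$ runs. So, for some $j$, the event $\{\hat b\ne j,\ N_j\le T/(K-1)\}$ has probability at least $1/K$ for infinitely many $T$. Apply Lemma 6 with $d_j=\frac12\log(1+\delta^2)$.

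Finally,

$$\frac1{R_1}=(K-1)\Big(\frac2{\delta^2}+1+O(\delta^2)\Big),\qquad\frac1{R_0}=\frac{2(K-1)+O(1)}{\delta^2},$$

and subtracting gives the last claim. □

It remains to show that $\psi_L$ is optimal. This follows from the familiar divergence for a normal mean with unknown variance (Burnetas and Katehakis 1996; Jourdan et al. 2023). The new part of Theorem 3 is that arbitrary adaptive algorithms cost no more than this single test.

**Proposition 6** Let $\mathcal A_h$ take all $h$ observations from design 1. It selects design 1 if their mean is positive, and design 2 otherwise. Suppose an algorithm that does not know the variances has rate at least $\min\{\gamma,R(\mu)\}$ at every instance. Then, for every $\sigma_1>0$ and $\epsilon>0$, there is an instance with that value of $\sigma_1$ at which

$$\mathbb P\big(N_1\ge\psi_L(\sigma_1^2T)-\epsilon T\big)\to1.$$

*Proof.* Let $\nu$ have means $(-\xi,0,-1,\dots,-1)$ with $\xi>0$. Here $R(\mu)>0$, so the algorithm selects design 2 with probability tending to one.

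Obtain $\nu'$ by giving design 1 mean $\sqrt{2\gamma}$ and variance $\sigma_1^2+(\sqrt{2\gamma}+\xi)^2$. At $\nu'$ the required rate is $\gamma$, and the only nonzero divergence is

$$d_1=\tfrac12\log\big(1+(\sqrt{2\gamma}+\xi)^2/\sigma_1^2\big).$$

By Lemma 6, $\mathbb P_\nu(\hat b=2,\ N_1\le aT)\to0$ for every $a<\gamma/d_1$. As $\xi\downarrow0$, the ratio $\gamma/d_1$ tends to $\psi_L(\sigma_1^2T)/T$, which does not depend on $T$. □

## REFERENCES

Bartlett, M. S. 1937. "Properties of Sufficiency and Statistical Tests". *Proceedings of the Royal Society of London A* 160:268–282.

Bechhofer, R. E. 1954. "A Single-Sample Multiple Decision Procedure for Ranking Means of Normal Populations with Known Variances". *Annals of Mathematical Statistics* 25(1):16–39.

Burnetas, A. N., and M. N. Katehakis. 1996. "Optimal Adaptive Policies for Sequential Allocation Problems". *Advances in Applied Mathematics* 17(2):122–142.

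Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization". *Discrete Event Dynamic Systems* 10(3):251–270.

Cohen, K., and Q. Zhao. 2015. "Active Hypothesis Testing for Anomaly Detection". *IEEE Transactions on Information Theory* 61(3):1432–1450.

Degenne, R. 2023. "On the Existence of a Complexity in Fixed Budget Bandit Identification". In *Proceedings of the 36th Conference on Learning Theory*.

Frazier, P. I. 2014. "A Fully Sequential Elimination Procedure for Indifference-Zone Ranking and Selection with Tight Bounds on Probability of Correct Selection". *Operations Research* 62(4):926–942.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

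Jourdan, M., R. Degenne, and E. Kaufmann. 2023. "Dealing with Unknown Variances in Best-Arm Identification". In *Proceedings of the 34th International Conference on Algorithmic Learning Theory*.

Kato, M. 2023. "Locally Optimal Fixed-Budget Best Arm Identification in Two-Armed Gaussian Bandits with Unknown Variances". arXiv preprint.

Kim, S.-H., and B. L. Nelson. 2001. "A Fully Sequential Procedure for Indifference-Zone Selection in Simulation". *ACM Transactions on Modeling and Computer Simulation* 11(3):251–273.

Kim, S.-H., and B. L. Nelson. 2006. "On the Asymptotic Validity of Fully Sequential Selection Procedures for Steady-State Simulation". *Operations Research* 54(3):475–488.

Komiyama, J., T. Tsuchiya, and J. Honda. 2022. "Minimax Optimal Algorithms for Fixed-Budget Best Arm Identification". In *Advances in Neural Information Processing Systems* 35.

Lai, T. L., and H. Robbins. 1985. "Asymptotically Efficient Adaptive Allocation Rules". *Advances in Applied Mathematics* 6(1):4–22.

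Lalitha, A., K. Kalantari, Y. Ma, A. Deoras, and B. Kveton. 2023. "Fixed-Budget Best-Arm Identification with Heterogeneous Reward Variances". In *Proceedings of the 39th Conference on Uncertainty in Artificial Intelligence*.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Paulson, E. 1964. "A Sequential Procedure for Selecting the Population with the Largest Mean from $k$ Normal Populations". *Annals of Mathematical Statistics* 35(1):174–180.

Stein, C. 1945. "A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance". *Annals of Mathematical Statistics* 16(3):243–258.

Wu, D., and E. Zhou. 2018a. "Provably Improving the Optimal Computing Budget Allocation Algorithm". In *Proceedings of the 2018 Winter Simulation Conference*.

Wu, D., and E. Zhou. 2018b. "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms". arXiv:1811.12183.
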